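\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{natbib} \bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Dhat}{\hat D}
\newcommand{\Dtil}{\tilde D}
\newcommand{\Khat}{\hat K}
\newcommand{\Phat}{\hat P}
\newcommand{\Xhat}{\hat X}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}

\title{Out-of-sample extension along a staircase: minimax graph estimation
in polynomial time from up to $N^{3/2}$ probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph that is too large to read is often embedded by treating a few vertices
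as in-sample and adding the rest by out-of-sample extension. In this paper, we
ask how the sample should be arranged when only $B$ pairs of an $N$-vertex
graph can be probed. For block models with $q$ blocks, the best possible mean
squared error is of order $(N\log q+q^2)/B$. With uniformly sampled pairs,
exhaustive search attains this rate, while the spectral rate is $qN/B$. We show
that a different sample removes this statistical--computational gap. Our design
repeatedly doubles the in-sample set by a joint out-of-sample extension while
halving the number of anchor vertices. For every $q$ and every
$B\le N^{3/2}/\log^8N$, the resulting polynomial-time estimator is minimax
optimal up to a constant, even among adaptive procedures with unlimited
computation. No separation or balance of the blocks is needed. The result
follows from an oracle inequality for arbitrary edge probabilities, which also
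gives the minimax rate for H\"older graphons in every latent dimension. Under
the planted clique conjecture, we prove that the exponent $3/2$ is the largest
possible for any design, and that uniform sampling cannot reach it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A graph embedding represents each vertex of a network by a short description
from which its connections can be predicted. An {\em out-of-sample} (OOS)
extension finds such a description for a new vertex from its edges to vertices
that are already embedded. This gives a way to analyze a graph without reading
all of it: embed a small in-sample set, and extend to everything else.
\citet{Lev19} proved that for random dot product graphs of fixed dimension, the
least-squares extension of the adjacency spectral embedding converges at the
in-sample rate. They closed by asking how the in-sample vertices of a very large
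graph should be selected, how many new vertices should be embedded jointly, and
whether a scheme between separate extensions and the full-graph embedding could
trade expense for accuracy more favorably.

We study these questions when expense is measured by the number $B$ of vertex
pairs examined, and the latent structure may be complex. The main examples are
block models with many blocks and latent space models with an unknown kernel.
In such models, the best known polynomial-time estimators are worse than the
best estimators by polynomial factors. We show that up to $B=N^{3/2}$, this loss
can be avoided by a suitable choice of the pairs examined.

\subsection{Background}

Suppose that $B$ pairs of an $N$-vertex graph are observed uniformly at random.
For block models with $q$ blocks, the minimax mean squared error for the edge
probabilities is of order
\begin{equation}\label{eq:minimax}
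 \min\left\{1,\frac{N\log q+q^2}{B}\right\}.
\end{equation}
This is due to \citet{GLZ15} for a fully observed graph and to \citet{GLMZ16}
in general; see \citet{KTV17} for sparse graphs. The estimators that attain it
search over all partitions of the vertices. The standard polynomial-time
alternative is singular value thresholding \citep{Cha15}. Its rate is $qN/B$ for
block models, and $(N/B)^{2\alpha/(2\alpha+d)}$ for an $\alpha$-H\"older kernel
on a $d$-dimensional latent space \citep{Xu18}. \citet{LG24} showed that a gap
of this kind is unavoidable for low-degree polynomial estimators. Neighborhood
smoothing \citep{ZLZ17} also runs in polynomial time, but reads the whole graph.

Less is known when the analyst chooses the pairs. The guarantees for linear OOS
extensions \citep{TPP13,Lev19,KTS26} concern a low-rank approximation. In
clustering with a noisy oracle, \citet{MS17} and \citet{PZ21} cluster a fully
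probed subgraph and then compare each remaining vertex with the clusters found.
This is nearly optimal once $N$ exceeds a sufficiently large polynomial in the
other parameters, and it is the closest precedent for our result. It assumes one
edge probability within clusters and another between them. Adaptive sampling
with a fixed number of blocks is studied by \citet{YP14} and \citet{BMOT26}.
Two further ideas anticipate our design. \citet{MAC20} find a single planted
clique in sublinear time by reading long, thin parts of the adjacency matrix.
In coding and compressed sensing, spatial coupling removes computational gaps
by solving a heavily measured part of a problem first and propagating the
solution \citep{KRU11,DJM13}.

To our knowledge, no polynomial-time procedure was known to attain
\eqref{eq:minimax} for general block models with polynomially many blocks, under
any design. We prove the following.
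\begin{itemize}
\item For $B\le N^{3/2}$, a nonadaptive design and a polynomial-time estimator
satisfy an oracle inequality for every matrix of edge probabilities
(Theorem~\ref{thm:main}). Slightly below this budget, they attain the minimax
rates for block models and H\"older kernels up to constant factors
(Corollaries~\ref{cor:block} and~\ref{cor:holder}).
\item Neither adaptivity nor unlimited computation improves these rates
(Theorem~\ref{thm:lower}).
\item Under the planted clique conjecture, no polynomial-time procedure attains
\eqref{eq:minimax} for all $q$ when $B=N^\beta$ with $\beta>3/2$. Under uniform
sampling, the same failure already occurs for $\beta>4/3$
(Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $\ell=\log N$, and assume that $N$ is
sufficiently large. The letters $c$ and $C$ denote positive absolute constants
that may differ between occurrences. For $x,x'\in\mathbb{R}^N$ and
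$Y\subseteq[N]$, let $\langle x,x'\rangle_Y=|Y|^{-1}\sum_{y\in Y}x_yx'_y$, with
norm $\|x\|_Y$. The unadorned norm is $\|x\|=\|x\|_{[N]}$. Unnormalized vector
norms are written $|w|_1$ and $|w|_2$. The Frobenius and spectral norms are
$\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The $i$-th basis vector is $e_i$, and
$u_G=|G|^{-1}\sum_{i\in G}e_i$ for a nonempty set $G$.

\subsection{Roadmap}

Section~\ref{sec:method} defines the problem and the estimator.
Section~\ref{sec:theory} states the results, Section~\ref{sec:examples}
illustrates them, and Section~\ref{sec:discussion} lists open questions.
The appendices contain complete proofs.

\section{Out-of-sample Extension along a Staircase}
\label{sec:method}

Let $P\in[0,1]^{N\times N}$ be symmetric. The adjacency matrix $A$ is symmetric
with zero diagonal, and its entries $A_{ij}\sim\operatorname{Bernoulli}(P_{ij})$,
$i<j$, are independent. Conditionally on the latent positions, this covers
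random dot product graphs and all other latent space models with independent
edges. We write $f_i$ and $a_i$ for the $i$-th rows of $P$ and $A$, and
$\bar f_G$ for the average of $f_i$ over $i\in G$.

\begin{definition}
A {\em procedure with budget $B$} reads at most $B$ entries of $A$, possibly at
random and adaptively, and returns a matrix $\Phat$. Its error is
$\err(\Phat,P)=N^{-2}\|\Phat-P\|_F^2$.
\end{definition}

\begin{definition}
The class $\calP_q$ consists of the symmetric matrices in $[0,1]^{N\times N}$
that are constant on the blocks of some partition of $[N]$ into at most $q$
classes. We set $\eps_q=\min_{Q\in\calP_q}\err(Q,P)$.
\end{definition}

Our procedure takes a budget $4N\le B\le N^{3/2}$ and an integer $q\ge2$, which
plays the role of the embedding dimension.

\subsection{The staircase design}

Suppose that vertices are probed against $m$ common {\em anchors}. Comparing two
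noisy rows resolves squared distances only to about $m^{-1/2}$. Comparing a row
with averages of $j$ similar rows improves this to about $(jm)^{-1/2}+m^{-1}$.
We therefore start with few vertices and many anchors, and then repeatedly
double the groups of similar vertices while halving the number of anchors.
Every step then has the same cost and about the same resolution.

Let $b$, $n$ and $m_0$ be the largest powers of two not exceeding $B/(8\ell)$,
$N/\ell^4$ and $\min\{N/16,b\}$, respectively. Put
\[
 m_s=2^{-s}m_0,\qquad n_s=b/m_s,\qquad \tau_s=\ell/\sqrt{m_s},\qquad
 \lambda_s=\ell\tau_s\qquad(0\le s\le S),
\]
where $S$ is determined by $n_S=n$. Quantities with index $S+1$ have the same
values as those with index $S$. Note that $S+1\le2\ell$ and
$\tau_s^2\le C\ell^3n/B\le C/\ell$. Let $m=\lfloor B/(2N)\rfloor$.

From a uniformly random ordering of the vertices, let $R_s$ be the first $n_s$
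vertices. The {\em in-sample set} is $R=R_S=R_{S+1}$. Cut the subsequent vertices
into disjoint anchor sets $Y_1,\dots,Y_{S+1},Y_*$ of sizes
$m_1,\dots,m_{S+1},m$. Together with $R$, these contain at most $N/2$ vertices.
We probe
\begin{enumerate}
\item the rectangles $R_s\times Y_s$ for $1\le s\le S+1$, which form the staircase;
\item the rectangle $[N]\times Y_*$;
\item $B'=\lfloor B/4\rfloor$ independent uniform pairs $(i_t,j_t)\in[N]^2$.
\end{enumerate}
These are at most $B$ pairs, and all are chosen before any is read. We abbreviate
$\|\cdot\|_{Y_s}$ to $\|\cdot\|_s$ and $\|\cdot\|_{Y_*}$ to $\|\cdot\|_*$.

\subsection{The in-sample embedding}

At level $s$, we estimate the Gram matrix $K_{ij}=\langle f_i,f_j\rangle_{Y_s}$
of $R_s$. For $i\ne j$, let $\Khat_{ij}=\langle a_i,a_j\rangle_{Y_s}$. This formula
is badly biased on the diagonal, so we solve the linear program
\begin{equation}\label{eq:diag}
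 \text{minimize }\sum_{i\in R_s}d_i\quad\text{subject to}\quad
 d_i+d_j\ge2\Khat_{ij}\ \text{ for all } i\neq j,
\end{equation}
and let $\Khat_{ii}$ be $d_i$ clipped to $[0,1]$. Then
$\Dhat_{ij}=\Khat_{ii}+\Khat_{jj}-2\Khat_{ij}$ estimates
$D_{ij}=\|f_i-f_j\|_s^2$. Let $\Dtil$ be $\Dhat$ with its entries clipped to
$[-100\lambda_s,100\lambda_s]$. For a matrix $M$, define
\[
 \sigma(M;v,G)=e_v^TMu_G-\tfrac12u_G^TMu_G,
 \qquad\text{so that}\qquad \sigma(D;v,G)=\|f_v-\bar f_G\|_s^2 .
\]
Let $\calG_0$ be the partition of $R_0$ into singletons. For $s=1,\dots,S$, we
turn $\calG_{s-1}$ into a partition $\calG_s$ of $R_s$ in two steps.
\begin{description}
\item[Joint extension.] Each $v\in R_s\setminus R_{s-1}$ either joins a group
$G\in\calG_{s-1}$ at charge $\sigma(\Dtil;v,G)$, or becomes a singleton at charge
$\lambda_s$. At most $|G|$ vertices may join $G$. We minimize the total charge,
which is a bipartite matching problem.
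\item[Pruning.] While some group contains vertices $i,j$ with
$\Dhat_{ij}>4\lambda_s$, we remove both and make them singletons.
\end{description}

Some of the final groups are too small to average out the noise, so we smooth
across groups. For $v\in G$ and $i\in G'$, where $G,G'\in\calG_S$, let
$\Gamma_{vi}=(u_G-u_{G'})^T\Khat(u_G-u_{G'})$, with $\Khat$ computed at level
$S+1$. Let $(Z,t)$ solve the facility location relaxation
\begin{equation}\label{eq:lp}
 \text{minimize }\sum_{v,i\in R}Z_{vi}\Gamma_{vi}+\sum_{i\in R}t_i
 \quad\text{subject to}\quad Z\text{ doubly stochastic},\ \ Z_{vi}\le t_i .
\end{equation}
The {\em in-sample embedding} of $v\in R$ is the vector
$\Xhat_v=\sum_iZ_{vi}a_i$, restricted to the coordinates in $Y_*$.

\subsection{Extension to the remaining vertices}

Apply a polynomial-time constant-factor approximation algorithm for $q$-means
\citep{JV01} to the points $\Xhat_v$. This gives centers
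$\mu_1,\dots,\mu_q\in[0,1]^{Y_*}$ and labels $z(v)$ for $v\in R$. Each
$v\notin R\cup Y_*$ is labeled by the least-squares extension
\begin{equation}\label{eq:oos}
 z(v)=\arg\min_{k\in[q]}\|a_v-\mu_k\|_* .
\end{equation}
The vertices of $Y_*$ get the label $q+1$. Let $H$ be the orthogonal projection
onto the vectors that are constant on each label class. Our estimator $\Phat$ is
\[
 H\tilde AH,\qquad\text{where}\quad
 \tilde A=\frac{N^2}{B'}\sum_{t=1}^{B'}A_{i_tj_t}e_{i_t}e_{j_t}^T ,
\]
with its entries clipped to $[0,1]$. Every step takes time polynomial in $N$.

\section{Theoretical Results}
\label{sec:theory}

\subsection{Rates of convergence}

Expectations are over both the graph and the design. We first show that the
staircase recovers the rows of the in-sample vertices.

\begin{theorem}\label{thm:insample}
Let $4N\le B\le N^{3/2}$. For every $P$ and every $r\in[N]$,
\[
 \E\,\frac1n\sum_{v\in R}\|\Xhat_v-f_v\|_*^2\le C\psi_r,\qquad
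 \psi_r=\frac NB+\ell^4\left(\eps_r+\sqrt{\frac rB}+\frac rN+\frac1{\sqrt N}\right).
\]
\end{theorem}
\begin{proof}
We track the within-group variance of $\calG_s$ together with a penalty on small
groups. Each level multiplies this quantity by $1+O(1/\ell)$ and adds a small
error. Vertices unlike any seen so far may be misplaced, but clipping and the
capacity constraints limit their effect. The details are in
Appendix~\ref{apx:insample}.
\end{proof}

Our main result is the following oracle inequality.

\begin{theorem}\label{thm:main}
Let $4N\le B\le N^{3/2}$ and $\theta=(B/N^{3/2})^{1/2}$. For every $P$ and every
$2\le q\le N$,
\[
 \E\err(\Phat,P)\le C\left(\eps_q+\frac{N\log q+q^2}{B}\right)
 +C\log^4N\min_{q\le r\le N}\left(\eps_r+\theta\,\frac{N+r^2}{B}\right).
\]
In particular, $\E\err(\Phat,P)\le C\log^4N\,\bigl(\eps_q+(N+q^2)/B\bigr)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:insample}, the centers approximate the rows of $P$. The
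extension \eqref{eq:oos} then contributes $N\log q/B$, and block averaging
contributes $q^2/B$. The details are in Appendix~\ref{apx:main}.
\end{proof}

Taking $r=q$ gives the minimax rate for block models.

\begin{corollary}\label{cor:block}
If $4N\le B\le N^{3/2}/\log^8N$ and $2\le q\le N$, then
\[
 \sup_{P\in\calP_q}\E\err(\Phat,P)\le C\min\left\{1,\frac{N\log q+q^2}{B}\right\}.
\]
\end{corollary}

For $0<\alpha\le1$, let $\mathcal{H}_{\alpha,d}$ be the class of matrices
$P_{ij}=W(x_i,x_j)$. Here $x_1,\dots,x_N\in[0,1]^d$ are arbitrary, and $W$ is
symmetric, $[0,1]$-valued and $\alpha$-H\"older with constant one.

\begin{corollary}\label{cor:holder}
Fix $\alpha$, $d$ and $\eta>0$. If $N^{1+\eta}\le B\le N^{3/2-\eta}$ and
$q=\lceil B^{d/(2\alpha+2d)}\rceil$, then
\begin{equation}\label{eq:holder}
 \sup_{P\in\mathcal{H}_{\alpha,d}}\E\err(\Phat,P)
 =O\left(B^{-\alpha/(\alpha+d)}+\frac{N\log N}{B}\right).
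\end{equation}
\end{corollary}
\begin{proof}
Dividing $[0,1]^d$ into cubes gives $\eps_r=O(r^{-2\alpha/d})$. Apply
Theorem~\ref{thm:main} with $r=\lceil q\ell^{2d/\alpha}\rceil$, and note that
$\theta\le N^{-\eta/2}$.
\end{proof}

\subsection{Lower bounds}

The classical lower bounds remain valid when the pairs are chosen adaptively.

\begin{theorem}\label{thm:lower}
Let $2\le q\le N$. Every procedure with budget $B$ has worst-case expected error
over $\calP_q$ at least a constant multiple of \eqref{eq:minimax}. In the setting
of Corollary~\ref{cor:holder}, its worst-case expected error over
$\mathcal{H}_{\alpha,d}$ is at least of the order given in \eqref{eq:holder}.
\end{theorem}
\begin{proof}
We apply Fano's inequality to packings of the kind used by \citet{GLZ15}.
See Appendix~\ref{apx:lower}.
\end{proof}

The {\em planted clique conjecture} states that for each fixed $\eta\in(0,1/2)$,
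no randomized polynomial-time test distinguishes $G(n,1/2)$ from the same graph
with a clique planted on $\lceil n^{1/2-\eta}\rceil$ random vertices, with both
error probabilities tending to zero.

\begin{theorem}\label{thm:hard}
Assume the planted clique conjecture. Fix $\beta\in(1,2]$ and $\eta\in(0,1/4)$,
and let $B=\lceil N^\beta\rceil$ and $q=\lceil B^{1/4+\eta}\rceil$. No randomized
polynomial-time estimator that observes a uniformly random set of
$\min\{B,\binom N2\}$ pairs satisfies
\[
 \sup_{P\in\calP_q}\E\err(\Phat,P)\le B^{-1/4-\eta}\quad\text{for all large }N.
\]
Consequently, polynomial-time procedures miss the rate \eqref{eq:minimax} by a
power of $N$, for some $q$ and infinitely many $N$, in both of these cases:
\begin{enumerate}
\item[(a)] the budget is $N^{\beta'}$ with $3/2<\beta'\le2$, and the design is arbitrary;
\item[(b)] the budget is $N^{\beta'}$ with $4/3<\beta'\le3/2$, and the design is uniform.
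\end{enumerate}
\end{theorem}
\begin{proof}
The reduction is in Appendix~\ref{apx:hard}. For (a), take $\beta=2$. An estimator
that sees the whole graph can simulate any design, so no procedure reaches error
$N^{-1/2-2\eta}$. The rate \eqref{eq:minimax} is $O(N^{1+4\eta-\beta'})$, which is
polynomially smaller if $6\eta<\beta'-3/2$. For (b), take $\beta=\beta'$ and $\eta$
small. Then $q^2\le N$, and $1-\beta<-\beta(1/4+\eta)$.
\end{proof}

\begin{remark}[A single set of anchors does not suffice]\label{rem:anchors}
Suppose that a procedure selects $k\le q/4$ vertices, even adaptively, and reads
only their rows. Split the vertices into $q$ nearly equal classes, and let the
blocks of $P$ be independent fair bits, subject to symmetry. At least half of the
vertices lie in classes containing no selected vertex. The blocks between these
classes remain uniformly random, so the expected error is at least $1/16$. When
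there are many blocks, edges among the out-of-sample vertices are therefore
needed even for consistency.
\end{remark}

\section{Examples}
\label{sec:examples}

Consider block models with $q=N^{0.45}$ blocks and budget $B=N^{1.4}$. The
results above give the following worst-case errors.
\begin{center}
\begin{tabular}{lll}
\hline
Design & Computation & Error\\
\hline
Rows of $B/N$ anchors & unlimited & at least $1/16$\\
Uniform & polynomial time & not below $N^{-0.35-o(1)}$, assuming planted clique\\
Staircase & polynomial time & $O(N^{-0.4}\log N)$\\
Any adaptive design & unlimited & $\Omega(N^{-0.4}\log N)$\\
\hline
\end{tabular}
\end{center}
The spectral bound $qN/B$ exceeds one in this example.

Next, consider a Lipschitz kernel on a $d$-dimensional latent space, with
$B=N^{3/2}$. Up to logarithmic factors, Theorem~\ref{thm:main} gives error
$N^{-1/2}+N^{-3/(2d+2)}$, while the spectral rate is $N^{-1/(d+2)}$. For $d=2$,
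these are $N^{-1/2}$ and $N^{-1/4}$. The staircase thus matches, from $N^{3/2}$
pairs, the rate that singular value thresholding has on the entire graph.

\section{Discussion and Conclusion}
\label{sec:discussion}

We have shown that a sequence of joint out-of-sample extensions, with fewer
anchors at each step, estimates a graph in polynomial time as accurately as any
procedure with the same budget. This holds for budgets up to $N^{3/2}$, apart
from logarithmic factors. Under the planted clique conjecture it holds no
further.

Three questions remain. First, our running time is polynomial in $N$ but far
from linear in $B$, so the method is most relevant when observing a pair is the
dominant expense. We do not know whether nearly linear time is possible. Second,
the factor $\log^4N$ on the approximation error may be removable. Third, for
$B\gg N^{3/2}$ we have shown that a gap exists, but we have not determined the
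best polynomial-time rate for each $q$.

\appendix

\section{Technical Results}
\label{apx:tech}

In this appendix and the next, fix $r$ and a matrix $Q\in\calP_r$ attaining
$\eps_r$. Let $g_i$ be its rows, and call its classes {\em types}. At level $s$,
put $\rho_i=\|f_i-g_i\|_s$ and $E_s=\sum_{i\in R_s}\rho_i^2$, with $E_0=0$. For
$1\le s\le S$, let $M_s$ be the sum over types of the absolute difference between
their numbers of members in $R_{s-1}$ and in $R_s\setminus R_{s-1}$. For any of our
norms, define
\begin{equation}\label{eq:cost}
 \cost(G)=\min_x\sum_{i\in G}\|f_i-x\|^2=\frac1{2|G|}\sum_{i,j\in G}\|f_i-f_j\|^2 ,
\end{equation}
with $\cost(\emptyset)=0$. A subscript on $\cost$ indicates the norm.

\begin{lemma}\label{lem:sampling}
We have $\E E_s\le2n_s\eps_r$ and $\E M_s\le2\sqrt{rn_s}$. With probability at
least $1-N^{-10}$,
\begin{equation}\label{eq:geometry}
 \bigl|\,\|f_i-f_j\|_s-\|f_i-f_j\|\,\bigr|\le\tau_s\quad\text{for all }i,j,s.
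\end{equation}
\end{lemma}
\begin{proof}
A random element of $R_s\times Y_s$ is a uniform pair of distinct vertices, which
gives the first bound. For a type containing a fraction $p$ of the vertices, the
two counts in $M_s$ are hypergeometric, with equal means and variances at most
$n_sp$. The second bound follows because $\sum\sqrt p\le\sqrt r$.

Bernstein's inequality also holds for sampling without replacement
\citep[Theorem~4]{Hoe63}. For $x\in[-1,1]^N$, it gives
$|\,\|x\|_s^2-\|x\|^2|\le\tau_s(\|x\|+\tau_s)/2$ except with probability
$2e^{-c\ell^2}$. Treating the cases $\|x\|\ge\tau_s$ and $\|x\|<\tau_s$ separately,
this implies $|\,\|x\|_s-\|x\|\,|\le\tau_s$. A union bound completes the proof.
\end{proof}

At level $s$, let $\delta_i=\Khat_{ii}-K_{ii}$. Let $\Xi_{ij}=2(K_{ij}-\Khat_{ij})$
for $i\ne j$, and $\Xi_{ii}=0$. Then
\begin{equation}\label{eq:decomp}
 \Dhat_{ij}=D_{ij}+\delta_i+\delta_j+\Xi_{ij}\qquad(i\ne j).
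\end{equation}

\begin{lemma}\label{lem:noise}
Condition on the ordering of the vertices, and fix $w,w'\in\mathbb{R}^{R_s}$ with
$|w|_1,|w'|_1\le2$. Except with probability $2e^{-c\ell^2}$,
\begin{equation}\label{eq:noise}
 |w^T\Xi w'|\le2\tau_s\Bigl(\bigl\|\textstyle\sum_iw_if_i\bigr\|_s+|w|_2+\tau_s\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
The variables $V_y=\sum_{i\ne j}w_iw'_jA_{iy}A_{jy}$, $y\in Y_s$, are independent
and bounded by $4$. Their centered average is $-w^T\Xi w'/2$. Put
$\omega=\|\sum_iw_if_i\|_s+|w|_2$. Since
$|V_y|\le2|\sum_iw_iA_{iy}|+2|w|_2$, the average of $\E V_y^2$ is at most
$10\omega^2$. Apply Bernstein's inequality at deviation
$x=\tau_s(\omega+\tau_s)$, noting that
$m_sx^2/(\omega^2+x)\ge m_s\tau_s^2=\ell^2$.
\end{proof}

Let $\Omega$ be the event that \eqref{eq:geometry} holds, and that at every level
$s$ the bound \eqref{eq:noise} holds for all pairs $(w,w')$ of the forms
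\[
 (e_i,e_j),\qquad \bigl(u_G-u_{G'},\,e_v-\tfrac12(u_G+u_{G'})\bigr),\qquad
 (u_G-u_{G'},\,u_G-u_{G'}),
\]
where $G,G'\in\calG_{s-1}$ and $i,j,v\in R_s$. Given the ordering, $\calG_{s-1}$
depends only on earlier rectangles, and so is independent of the edges in
$R_s\times Y_s$. Hence $\Pr[\Omega^c]\le N^{-9}$. On $\Omega$ we have
$|\Xi_{ij}|\le6\tau_s$.

The next lemma shows that \eqref{eq:diag} recovers most of the diagonal. Let
$\calB_s=\{i\in R_s:|\delta_i|>12\tau_s\}$, and let $\calB_0=\emptyset$.

\begin{lemma}\label{lem:diag}
On $\Omega$,
\[
 |\calB_s|\le2\sqrt{rn_s}+2E_s/\tau_s
 \qquad\text{and}\qquad\sum_{i\in\calB_s}|\delta_i|\le C(r+E_s).
\]
Moreover, $|\Dhat_{ij}-D_{ij}|\le30\tau_s$ whenever $i,j\notin\calB_s$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_s$. Let $\pi$ maximize $\sum_i\Khat_{i\pi(i)}$ over permutations
without fixed points. Averaging the row and column variables of an optimal dual
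solution of this assignment problem gives a feasible point of \eqref{eq:diag}
with value $\sum_i\Khat_{i\pi(i)}$. Therefore every solution of \eqref{eq:diag}
satisfies $d_i+d_{\pi(i)}=2\Khat_{i\pi(i)}$ for all $i$. With
$\delta_i'=d_i-K_{ii}$, feasibility and these equalities give
\[
 \delta'_i+\delta'_j\ge-D_{ij}-6\tau\quad(i\ne j),\qquad\qquad
 \delta'_i+\delta'_{\pi(i)}\le6\tau .
\]
Let $x\ge6\tau$. Two vertices of the same type with $\rho_i^2,\rho_j^2\le x/4$
have $D_{ij}\le x$, so they cannot both have $\delta'<-x$. Also, $\delta'_i>2x$
implies $\delta'_{\pi(i)}<-x$. Since clipping gives
$|\delta_i|\le\min\{1,|\delta'_i|\}$, we obtain
\[
 \#\{i:|\delta_i|>2x\}\le2r+2\,\#\{i:\rho_i^2>x/4\}.
\]
Taking $x=6\tau$ and using $|\calB_s|\le n_s$ proves the first bound. Integrating
over $6\tau\le x\le1/2$ proves the second. The last claim follows from
\eqref{eq:decomp}.
\end{proof}

\section{Proof of the In-sample Error Bound}
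\label{apx:insample}

Define
\[
 J_s=\sum_{G\in\calG_s}\cost_s(G\setminus\calB_s),\qquad
 \Pi_s=\sum_{G\in\calG_s}\sqrt{|G|},\qquad
 \Phi_s=\frac{J_s+\lambda_s\Pi_s/2}{n_s}.
\]
In the next two lemmas we work on $\Omega$ and fix $1\le s\le S$. We write
$\tau=\tau_s$ and $\lambda=\lambda_s$, and recall that $\tau\le1$ and
$\tau/\lambda=1/\ell$. Call a vertex {\em bad} if it lies in
$\calB_{s-1}\cup\calB_s$, and {\em good} otherwise. Let $h$ be the number of bad
vertices. For $G\in\calG_{s-1}$, let $G^\circ$ be its set of good members, and let
$\nu_G=1-|G^\circ|/|G|$. When $G^\circ\neq\emptyset$, put
$x(v,G)=\|f_v-\bar f_{G^\circ}\|_s^2$.

\begin{lemma}\label{lem:score}
For each good $v\in R_s\setminus R_{s-1}$ there is a number $o_v$, with
$|o_v|\le C\tau$, such that for all $G\in\calG_{s-1}$ with $G^\circ\ne\emptyset$,
\begin{equation}\label{eq:score}
 \sigma(\Dtil;v,G)-o_v-x(v,G)\le
 C\left(\lambda\nu_G+\tau\sqrt{x(v,G)}+\tau|G|^{-1/2}+\tau^2\right).
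\end{equation}
If $\nu_G\le1/10$ and $\sigma(\Dtil;v,G)\le\lambda$, then the same bound holds for
the absolute value of the left side.
\end{lemma}
\begin{proof}
If the entries of $M$ are at most $a$ in absolute value, then
\begin{equation}\label{eq:restrict}
 |\sigma(M;v,G)-\sigma(M;v,G^\circ)|\le4a\nu_G .
\end{equation}
Let $G'\in\calG_{s-1}$ minimize $\|f_v-\bar f_{G'}\|_s+|G'|^{-1/2}$, and set
$o_v=\delta_v+\sigma(\Xi;v,G')$. We have
\[
 \sigma(\Xi;v,G)-\sigma(\Xi;v,G')
 =(u_G-u_{G'})^T\,\Xi\,\bigl(e_v-\tfrac12(u_G+u_{G'})\bigr).
\]
By \eqref{eq:noise} and the choice of $G'$, this is at most
$C\tau(\|f_v-\bar f_G\|_s+|G|^{-1/2}+\tau)$ in absolute value. Here
$\|f_v-\bar f_G\|_s\le\sqrt{x(v,G)}+\nu_G$. By \eqref{eq:decomp},
\[
 \sigma(\Dhat;v,G^\circ)=x(v,G)+\delta_v+|G^\circ|^{-2}\sum_{i\in G^\circ}\delta_i
 +\sigma(\Xi;v,G^\circ).
\]
The third term is at most $12\tau/|G^\circ|\le24\tau(|G|^{-1}+\nu_G)$ in absolute
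value. Applying \eqref{eq:restrict} to $\Xi$, we conclude that
$|\sigma(\Dhat;v,G^\circ)-o_v-x(v,G)|$ is bounded by the right side of
\eqref{eq:score}.

It remains to account for clipping. The pruning at level $s-1$,
Lemma~\ref{lem:diag} and \eqref{eq:geometry} give $D_{ij}\le5\lambda$ for
$i,j\in G^\circ$. Thus $|\Dhat_{ij}|\le6\lambda$, and these entries are not
clipped. For $i\in G^\circ$ we have $\Dhat_{vi}\ge-30\tau$, so clipping can only
decrease this entry. Hence $\sigma(\Dtil;v,G^\circ)\le\sigma(\Dhat;v,G^\circ)$, and
applying \eqref{eq:restrict} to $\Dtil$ proves \eqref{eq:score}.

Now suppose that $\nu_G\le1/10$ and that $\Dhat_{vi}>100\lambda$ for some
$i\in G^\circ$. Every $j\in G^\circ$ then has
$D_{vj}\ge(\sqrt{99}-\sqrt5)^2\lambda$, so $\Dtil_{vj}\ge50\lambda$. By
\eqref{eq:restrict}, $\sigma(\Dtil;v,G)\ge50\lambda-3\lambda-40\lambda>\lambda$.
Under the hypotheses of the last claim, therefore,
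$\sigma(\Dtil;v,G^\circ)=\sigma(\Dhat;v,G^\circ)$, and the two-sided bound follows.
\end{proof}

\begin{lemma}\label{lem:recursion}
On $\Omega$,
\[
 \Phi_s\le\left(1+\frac C\ell\right)\Phi_{s-1}
 +C\left(\frac{\ell E_s}{n_s}+\ell\tau^2+\frac{\lambda(M_s+h)}{n_s}\right).
\]
\end{lemma}
\begin{proof}
Let $J=\sum_{G\in\calG_{s-1}}\cost_s(G^\circ)$. Removing vertices does not increase
the cost of a group. By \eqref{eq:cost}, \eqref{eq:geometry} and Minkowski's
inequality, $\sqrt J\le\sqrt{J_{s-1}}+2\tau\sqrt{n_s}$. Thus
\begin{equation}\label{eq:J}
 J\le(1+1/\ell)J_{s-1}+C\ell\tau^2n_s .
\end{equation}
For each good new vertex $v$, subtract $o_v$ from all of its possible charges.
This does not change the minimizer. A singleton is now charged between
$\lambda/2$ and $2\lambda$, and every charge is at most $C\lambda$ in absolute
value. In any feasible assignment $v\mapsto G(v)$, the capacities imply
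\[
 \sum_v\nu_{G(v)}\le h\qquad\text{and}\qquad\sum_v|G(v)|^{-1/2}\le\Pi_{s-1}.
\]
Put $T=\lambda h+\tau\Pi_{s-1}+\tau^2n_s$.

{\em A comparison assignment.} Match as many good new vertices as possible to
distinct good old vertices of the same type. Let each join the group of its
partner, and let the remaining new vertices, at most $M_s+h$ of them, be
singletons. If $v$ is matched to $i\in G$, then
$\sqrt{x(v,G)}\le\sqrt{x(i,G)}+\rho_v+\rho_i$. The values $x(v,G)$ therefore sum to
at most $J'=(\sqrt J+\sqrt{2E_s})^2$. By Lemma~\ref{lem:score} and the
Cauchy--Schwarz inequality, the total charge is at most
\[
 J'+C\tau\sqrt{n_sJ'}+2\lambda M_s+CT .
\]

{\em The optimal assignment.} Let $U$ be the number of singletons it creates. Call
a vertex {\em exceptional} if it is bad, or if it is new and joins a group with
$\nu_G>1/10$. Those groups have total capacity at most $10h$, so there are at most
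$11h$ exceptional vertices. Let $X$ be the sum of $x(v,G(v))$ over the
nonexceptional new vertices that join groups. Each of them has
$\sigma(\Dtil;v,G(v))\le\lambda$, since it could have been a singleton. By
Lemma~\ref{lem:score}, the total charge is at least
\[
 X-C\tau\sqrt{n_sX}+\lambda U/2-CT .
\]
Compare the last two displays, and bound each cross term using
$2ab\le a^2/\ell+\ell b^2$. This yields
\begin{equation}\label{eq:X}
 X+\lambda U/2\le(1+C/\ell)J+C\left(\ell E_s+\ell\tau^2n_s+\lambda M_s+T\right).
\end{equation}

{\em Pruning.} Give each nonexceptional member $i$ of the enlargement of $G$ the
weight $x(i,G)$. The weights sum to $J+X$. At most $11h$ pruned pairs contain an
exceptional vertex. Let $p$ be the number of other pruned pairs. Each of these has
$D_{ij}>3\lambda$, so its two weights sum to at least $D_{ij}/2>\lambda$. The
remaining weight is thus at most $J+X-\lambda p$.

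After pruning, any two members of a group that lie outside $\calB_s$ have
$D_{ij}\le5\lambda$. To bound $J_s$, center each group at the mean of its
nonexceptional members. If it has none, use any member outside $\calB_s$. The
nonexceptional members contribute at most their total weight. Each exceptional
member outside $\calB_s$ contributes at most $5\lambda$. Since no group more than
doubles, we obtain
\[
 J_s\le J+X-\lambda p+55\lambda h,\qquad
 \Pi_s\le\sqrt2\,\Pi_{s-1}+U+2p+22h .
\]
The terms in $p$ cancel in $J_s+\lambda\Pi_s/2$. As $\sqrt2\lambda=2\lambda_{s-1}$,
\[
 J_s+\lambda\Pi_s/2\le J+X+\lambda U/2+\lambda_{s-1}\Pi_{s-1}+C\lambda h .
\]
Insert \eqref{eq:X} and \eqref{eq:J}, use
$\tau\Pi_{s-1}\le Cn_s\Phi_{s-1}/\ell$, and divide by $n_s=2n_{s-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:insample}]
The error is at most one, so $\Omega^c$ contributes at most $N^{-9}$. By
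Lemmas~\ref{lem:sampling} and~\ref{lem:diag}, and since
$\lambda_s/\sqrt{n_s}=\ell^2/\sqrt b$, the additive term in
Lemma~\ref{lem:recursion} has expectation on $\Omega$ at most
$C(\ell\eps_r+\ell\tau_s^2+\ell^2\sqrt{r/b})$. We also have $S\le2\ell$,
$\Phi_0=\lambda_0/2\le C\ell^{5/2}/\sqrt N$, and
$\sum_s\ell\tau_s^2\le C\ell^4n/B\le CN/B$. Iterating the lemma gives
\begin{equation}\label{eq:Phi}
 \E[\Phi_S\mathbf 1_\Omega]\le C\psi_r .
\end{equation}

We next restore the vertices of $\calB_S$, working on $\Omega$ with $\tau=\tau_S$
and $\lambda=\lambda_S$. By pruning and \eqref{eq:decomp}, two members of a group
in $\calG_S$ satisfy $D_{ij}\le4\lambda+6\tau+|\delta_i|+|\delta_j|$ at level $S$.
Center a group $G$ at the mean of $G\setminus\calB_S$ if this set is nonempty, and
use the pairwise formula in \eqref{eq:cost} otherwise. In both cases,
\[
 \cost_S(G)\le\cost_S(G\setminus\calB_S)+\sum_{i\in G\cap\calB_S}(5\lambda+|\delta_i|).
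\]
By Lemma~\ref{lem:diag} and \eqref{eq:geometry}, it follows that
\begin{equation}\label{eq:full}
 \sum_{G\in\calG_S}\cost_{S+1}(G)
 \le C\left(J_S+\lambda\sqrt{rn}+\ell E_S+r+\tau^2n\right).
\end{equation}

From now on, $D$ and $\delta$ refer to level $S+1$. For $v\in G\in\calG_S$, let
\[
 \kappa_v=\|f_v-\bar f_G\|_{S+1}^2+\tau|G|^{-1/2}+\tau^2+|G|^{-2}\sum_{i\in G}|\delta_i| .
\]
By Lemma~\ref{lem:diag}, the last terms sum over $v$ to at most
$12\tau\Pi_S+C(r+E_{S+1})$. Together with \eqref{eq:Phi}, \eqref{eq:full} and
$r/n\le2\ell^4r/N$, this gives $\E[\mathbf 1_\Omega\sum_v\kappa_v]\le Cn\psi_r$.

Let $v\in G$ and $i\in G'$, and put $\Delta=\|\bar f_G-\bar f_{G'}\|_{S+1}^2$. By
\eqref{eq:noise}, $|\Gamma_{vi}-\Delta|\le\Delta/2+C(\kappa_v+\kappa_i)$. The
triangle inequality then gives
\[
 \Gamma_{vi}\le C(D_{vi}+\kappa_v+\kappa_i)\qquad\text{and}\qquad
 D_{vi}\le6\Gamma_{vi}+C(\kappa_v+\kappa_i).
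\]
The matrix that averages within types is feasible for \eqref{eq:lp}, with
$\sum_it_i\le r$ and $\sum Z_{vi}D_{vi}\le4E_{S+1}$. Since feasible matrices are
doubly stochastic, the solution of \eqref{eq:lp} satisfies
\begin{equation}\label{eq:Z}
 \sum_{v,i}Z_{vi}D_{vi}+\sum_it_i\le C\Bigl(E_{S+1}+r+\sum_v\kappa_v\Bigr).
\end{equation}
Moreover, $\|Z\|_F^2\le\sum_it_i\sum_vZ_{vi}=\sum_it_i$.

Finally, condition on the vertex sets and edges of the staircase, which determine
$Z$ and $\Omega$. The set $Y_*$ is a uniform sample from at least $N/2$ remaining
vertices, and the edges in $R\times Y_*$ have not been used. By convexity, the
conditional expectation of $\sum_v\|\Xhat_v-f_v\|_*^2$ is at most
\[
 2\sum_{v,i}Z_{vi}\|f_v-f_i\|^2+\|Z\|_F^2 .
\]
On $\Omega$ we have $\|f_v-f_i\|^2\le2D_{vi}+2\tau^2$. Taking expectations in
\eqref{eq:Z} completes the proof.
\end{proof}

\section{Proof of the Oracle Inequality}
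\label{apx:main}

Fix $r\ge q$, and put $\psi=\eps_q+\psi_r+N\log q/B$. In this appendix, the rows
$g_v$ and the types belong to a matrix in $\calP_q$ attaining $\eps_q$. The average
of $\|f_v-g_v\|_*^2$, over either $R$ or $[N]$, has expectation at most $2\eps_q$.

{\em The centers.} The rows $g_v$ take at most $q$ values. The $q$-means guarantee
therefore gives
$\sum_{v\in R}\|\Xhat_v-\mu_{z(v)}\|_*^2\le C\sum_{v\in R}\|\Xhat_v-g_v\|_*^2$. By
Theorem~\ref{thm:insample},
\begin{equation}\label{eq:centers}
 \E\sum_{v\in R}\left(\|f_v-\mu_{z(v)}\|_*^2+\|g_v-\mu_{z(v)}\|_*^2\right)\le Cn\psi .
\end{equation}
Consider a type $V$ with common row $g$. If $|V\cap R|\ge n|V|/(2N)$, then
\[
 |V|\min_k\|g-\mu_k\|_*^2\le\frac{2N}n\sum_{v\in V\cap R}\|g_v-\mu_{z(v)}\|_*^2 .
\]
By Chebyshev's inequality, the condition fails with probability at most
$4N/(n|V|)$, and the left side never exceeds $|V|$. Summing over types and using
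$q/n\le2\psi_r$, we obtain
\begin{equation}\label{eq:cover}
 \E\sum_{v\in[N]}\min_k\|f_v-\mu_k\|_*^2\le CN\psi .
\end{equation}

{\em The extension.} Let $v\notin R\cup Y_*$. Given the ordering, the edges from $v$
to $Y_*$ are independent of the centers. Let $\mu$ be the center nearest to $f_v$.
Let $\zeta$ be the maximum of
$|\langle a_v-f_v,\mu_k-\mu\rangle_{Y_*}|/\|\mu_k-\mu\|_*$ over $k$, with $0/0=0$.
Hoeffding's inequality and a union bound give $\E\zeta^2\le C\log q/m$. By
\eqref{eq:oos},
\[
 \|f_v-\mu_{z(v)}\|_*^2\le\|f_v-\mu\|_*^2+2\zeta\|\mu_{z(v)}-\mu\|_* ,
\]
so the left side is at most $C(\|f_v-\mu\|_*^2+\zeta^2)$. Let $V_1,\dots,V_{q+1}$ be
the label classes. From \eqref{eq:centers}, \eqref{eq:cover} and $m\ge B/(4N)$, we
conclude that $\E\sum_{k\le q}\cost_*(V_k)\le CN\psi$.

{\em From the anchors to all columns.} Let
$\Upsilon=\max_{u,v}(\|g_u-g_v\|^2-2\|g_u-g_v\|_*^2)\ge0$. There are at most $q^2$
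distinct differences $g_u-g_v$. The multiplicative Chernoff bound gives
$\Pr[\Upsilon>x]\le q^2e^{-mx/8}$, and so $\E\Upsilon\le C\log q/m$. Put
$\xi_v=\|f_v-g_v\|^2+\|f_v-g_v\|_*^2$. Then
\[
 \|f_u-f_v\|^2\le C\left(\|f_u-f_v\|_*^2+\xi_u+\xi_v+\Upsilon\right).
\]
By \eqref{eq:cost}, $\E\sum_{k\le q}\cost(V_k)\le CN\psi$. Also,
$\cost(V_{q+1})\le m\le N^2/B$. Hence
$\E\|P-HP\|_F^2=N\,\E\sum_k\cost(V_k)\le CN^2\psi$.

{\em Block averaging.} Write
\[
 H\tilde AH-P=H(\tilde A-A)H+H(A-P)H+(HPH-P).
\]
Given $A$ and $H$, the first term is an average of $B'$ independent centered
matrices. Since $H$ has rank at most $q+1$, its expected squared Frobenius norm is
at most
\[
 \frac{N^4}{B'}\,\E\bigl[\,|He_{i_1}|_2^2\,|He_{j_1}|_2^2\,\bigr]
 \le\frac{N^2(q+1)^2}{B'} .
\]
The second term has squared norm at most $(q+1)\|A-P\|_{\rm op}^2$, and
$\E\|A-P\|_{\rm op}^2\le CN$ \citep[Section~4.4]{Ver18}. Since $P$ is symmetric, the
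third term has norm at most $2\|P-HP\|_F$. Clipping does not increase the error, so
\[
 \E\err(\Phat,P)\le C\left(\psi+q^2/B+q/N\right).
\]
Theorem~\ref{thm:main} now follows from $\theta\le1$ and the identities
\[
 \sqrt{\frac rB}=\theta\left(\frac{r^2}B\right)^{1/4}\left(\frac NB\right)^{3/4},\qquad
 \frac rN=\theta^2\left(\frac{r^2}B\cdot\frac NB\right)^{1/2},\qquad
 \frac1{\sqrt N}=\theta^2\,\frac NB .
\]

\section{Proof of the Minimax Lower Bound}
\label{apx:lower}

Suppose that all entries of $P$ lie within $\delta$ of $1/2$. A new probe has
Kullback--Leibler divergence at most $4\delta^2$ from a fair coin. By the chain
rule, the transcript of any adaptive procedure has divergence at most $4\delta^2B$
from its law under the constant matrix $1/2$. Now suppose that $e^{cL}$ such
matrices have pairwise error at least $c\delta^2$, where $L$ is large. With
$\delta^2$ a small multiple of $\min\{1,L/B\}$, Fano's inequality gives worst-case
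expected error at least $c\delta^2$. We use the following packings.

For $L=q^2$ with $q$ large, fix $q$ nearly equal classes. Give the blocks the values
$1/2\pm\delta$, with signs taken from a binary code of length $q(q+1)/2$ and
relative distance $1/4$. The Gilbert--Varshamov bound provides $e^{cq^2}$ codewords.

For $L=N\log q$ with $q$ large, let $k=\lfloor q/2\rfloor$. Split $\lceil N/2\rceil$
of the vertices into $k$ nearly equal classes, and choose $k$ vectors in
$\{\pm1\}^k$ at pairwise distance at least $k/4$. Each remaining vertex picks one of
these vectors, whose signs set its probabilities $1/2\pm\delta$ to the $k$ classes.
All other entries are $1/2$. Take the picks from a $k$-ary code of relative distance
$1/2$, which can have $(\sqrt k/2)^{\lfloor N/2\rfloor}$ codewords. For bounded $q$,
use instead $P_{ij}=1/2+\delta z_iz_j$, with $e^{cN}$ sign vectors $z$ at pairwise
distances in $[N/4,3N/4]$. Taking the larger of the two values of $L$ proves the
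claim for $\calP_q$.

For the H\"older class, place the $q$ classes at grid points of $[0,1]^d$ with
spacing of order $q^{-1/d}$. If $\delta$ is at most a small multiple of
$q^{-\alpha/d}$, each matrix above is an $\alpha$-H\"older function on the grid with
constant one. Extending this function to $[0,1]^{2d}$, symmetrizing and clipping
shows that the matrix lies in $\mathcal H_{\alpha,d}$. The first packing with
$q=\lceil B^{d/(2\alpha+2d)}\rceil$ gives the term $B^{-\alpha/(\alpha+d)}$. The
second, with $q=\lceil N^{\eta/4}\rceil$, gives the term $N\log N/B$.

\section{Proof of the Computational Lower Bound}
\label{apx:hard}

We hide the unknown clique among cliques that we plant ourselves, as in
\citet{KVWX23}. We then replicate vertices and edges, in the manner of
\citet{HWX15} and \citet{BBH18}.

Suppose that an estimator contradicts Theorem~\ref{thm:hard}. In this appendix, $n$
is the size of a planted clique instance and $k=\lceil n^{1/2-\eta}\rceil$. Let $N$
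be the least integer with $B=\lceil N^\beta\rceil\ge4n^2$. Then $N\ge2n$ and
$B\le Cn^2$.

Add $n$ new vertices containing $\lfloor n/k\rfloor$ disjoint $k$-cliques, and fill
all other new pairs with fair coins. Relabel the $2n$ vertices at random, and color
each red or blue by a fair coin. Replace every vertex by
$t=\lfloor N/(2n)\rfloor$ copies, and add dummy vertices to reach $N$. Draw the
uniform design. The number of observed pairs between the copies of two given
vertices is hypergeometric with bounded mean. With probability $1-o(1)$, all these
numbers are at most $J=\lceil\log N\rceil$. If they are not, we stop and report no
clique.

Let $\delta=1/(4J)$, and let $\pi_1=\operatorname{Bernoulli}(1/2+\delta)^{\otimes J}$.
Since $(1+2\delta)^J\le2$, the formula $\pi_0(x)=2^{1-J}-\pi_1(x)$ defines a
distribution on $\{0,1\}^J$, and $(\pi_0+\pi_1)/2$ is uniform. For each pair of
vertices of different colors, draw $J$ bits from $\pi_1$ if they are adjacent, and
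from $\pi_0$ otherwise. Use these bits as the observed entries between their copies.
Answer all other observed pairs with fair coins.

Suppose that the instance contains a planted clique. Given the cliques, the colors
and the design, the answers have exactly the law induced by the following matrix
$P$. It equals $1/2+\delta$ between copies of differently colored vertices in a
common clique, and $1/2$ elsewhere. It has at most $2n/k+3\le q$ classes.

Run the estimator. Link two differently colored vertices if the average of $\Phat$
between their copies exceeds $1/2+\delta/2$. Call such a pair a {\em mistake} if it
is linked but not in a common clique, or the reverse. Each mistake adds at least
$t^2\delta^2/4$ to $\|\Phat-P\|_F^2$. The expected number of mistakes is therefore
at most
\[
 \frac{4N^2B^{-1/4-\eta}}{t^2\delta^2}\le Cn^{3/2-2\eta}\log^2N=o(nk).
\]
Given the unordered family of cliques, the colors and the input of the estimator,
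the original clique is uniform among the $\lfloor n/k\rfloor+1$ cliques. Hence it
meets $o(k^2)$ mistakes in expectation. With probability $1-o(1)$, one of its
vertices is in only $o(k)$ mistakes. This vertex is linked to $(1/2+o(1))k$ vertices
of the original instance, all but $o(k)$ of them in the clique.

We report a clique if, for some vertex, the original vertices linked to it number at
least $k/3$ and have edge density at least $3/4$ in the instance. In the planted
case, this happens with probability $1-o(1)$. In $G(n,1/2)$, Hoeffding's inequality
and a union bound show that, with probability $1-o(1)$, no set of at least $k/3$
vertices is so dense. This contradicts the planted clique conjecture.

\end{document}
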